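\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{\textbf{A Short Proof of Tail Asymmetry\\ via a Pareto Comparison}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a heavy-tailed system, an extreme cause says more about its effect than an extreme effect says
about its cause. Li and Castro-Camilo made this precise for the bivariate max-linear model with
edge weight $c$: as the threshold $u$ grows, the forward tail prediction risk vanishes, while the
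reverse risk has lower limit at least $(\log 2)/(c+1)$. We give a short proof of their theorem that
works at a fixed threshold. By convexity of the exponential function, the standardized effect lies
between a weighted maximum and a weighted sum of two independent Pareto variables. This bounds the
forward error pathwise. It also exhibits two tail events on which the mean log-level of the cause
differs by more than $\log u$, which forces the reverse risk to diverge. No limiting distribution or
tail approximation is needed. A separate argument determines the reverse risk up to an additive
constant.
\end{abstract}

\noindent\textit{Keywords:} Causal direction, Max-linear model, Tail prediction risk.

\section{Introduction}

Floods and financial losses travel from one part of a system to another, and the largest
observations often show which way they travel. A large shock to a cause is passed on to its effect,
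whereas the effect can be large for reasons of its own. The recursive max-linear model of
\citet{GK2018} is a standard setting in which to turn this observation into a theorem.

Two lines of work have done so. The \emph{ratio line} uses the fact that the ratio of an effect to
its cause is bounded away from zero. \citet{GKL2021} derive identifiability from the supports and
atoms of such ratios, \citet{TBK2024} learn trees from the concentration of their logarithms, and
\citet{Routh2026} treats general homogeneous mechanisms. The \emph{conditional mean line} asks how
large one variable is on average when another is extreme. It includes the causal tail coefficient of
\citet{Gnecco2021}, which \citet{BK2026} analyse for linear and max-linear models through a
limiting mixture over the possible sources of an extreme.

\citet{LC2026a} compare the two directions by their absolute prediction errors on the log-Pareto
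scale. Their main identifiability result, Theorem~1 of that paper, states that the error vanishes
in the causal direction and stays above an explicit positive constant in the other. The proof
passes to conditional limits in both directions and obtains the constant from the mean absolute
deviation of an exponential variable about its median. A revised version \citep{LC2026b} replaces
this theorem by one about ratios of a differently defined risk, under regularly varying
innovations, and observes that the reverse risk so defined has order $\log u$. Our subject is the
original theorem. The revised statement is proved in a supplement that we have not consulted.

The original theorem becomes easier once one stops aiming at its constant. That constant measures
the spread of the cause \emph{within} one explanation of an extreme effect. The distance
\emph{between} the two explanations is far larger, and two conditional means suffice to measure it.
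The picture of two competing sources is common to the work above. Our contribution is to reduce
both halves of the theorem to one pathwise inequality, which yields a shorter proof and explicit
bounds at every threshold.

Section~\ref{sec:main} states the results and compares the two proofs, and
Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:main} contains the entire proof of the
theorem. Appendix~\ref{app:sharp} proves a refinement on which the theorem does not depend.

\section{Identifiability via a Pareto Comparison}\label{sec:main}

\subsection{The Bivariate Model and Its Prediction Risks}

Let $\epsilon_1,\epsilon_2$ be independent unit Fr\'echet variables, so that
$\P(\epsilon_j\le x)=e^{-1/x}$ for $x>0$. Fix $c>0$ and set
\begin{equation}\label{eq:model}
X_1=\epsilon_1,\qquad X_2=\max(cX_1,\epsilon_2).
\end{equation}
With $F_j$ the distribution function of $X_j$ and $u>1$ a threshold, write
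\[
Y_j=\frac{1}{1-F_j(X_j)},\qquad Z_j=\log Y_j-\log u .
\]
Each $Y_j$ is unit Pareto, that is, $\log Y_j$ is standard exponential. Hence
\begin{equation}\label{eq:pareto}
\P(Y_j>t)=1/t,\qquad \E[\log Y_j\mid Y_j>t]=1+\log t,\qquad t\ge1 .
\end{equation}

\begin{definition}[Tail prediction risk; \citealp{LC2026a}]
Let $\mathcal H$ consist of the functions $h(z)=\max(z,b)+d$ with $b,d\in\mathbb R$. For
$\{i,j\}=\{1,2\}$, put
\[
R^\star_{j\mid i}(u)=\inf_{h\in\mathcal H}\E\bigl[\,|Z_j-h(Z_i)|\bigm| Z_i>0\bigr].
\]
\end{definition}

A \emph{monotone $\ell_1$-based score} gives the direction $i\to j$ the value
$\varphi(R^\star_{j\mid i}(u))$, where $\varphi$ is strictly increasing, and prefers the smaller
value. Terms shared by the two directions, such as a penalty for one edge, can be absorbed
into $\varphi$.

\subsection{Identifiability at a Finite Threshold}

\begin{theorem}[Tail asymmetry with explicit bounds]\label{thm:main}
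In model \eqref{eq:model}, for every $c>0$ and $u>1$,
\begin{equation}\label{eq:bounds}
R^\star_{2\mid1}(u)\le\frac{2}{\sqrt{cu}},
\qquad
R^\star_{1\mid2}(u)\ge\frac{c}{(1+c)^2}\,\log u-1 .
\end{equation}
In particular,
\begin{equation}\label{eq:limits}
\lim_{u\to\infty}R^\star_{2\mid1}(u)=0,
\qquad
\liminf_{u\to\infty}R^\star_{1\mid2}(u)=\infty>\frac{\log2}{c+1},
\end{equation}
and for all large $u$ every monotone $\ell_1$-based score strictly prefers $1\to2$ to $2\to1$.
\end{theorem}

The last sentence contains every assertion of Theorem~1 of \citet{LC2026a}, under the same
hypotheses. The proof, given in Appendix~\ref{app:main}, rests on the comparison
\begin{equation}\label{eq:sandwich}
\max\{\kappa Y_1,\,(1-\kappa)W\}\ \le\ Y_2\ \le\ \kappa Y_1+(1-\kappa)W,
\qquad \kappa=\frac{c}{1+c},
\end{equation}
where $W$ is the unit Pareto standardization of $\epsilon_2$. When $Y_1$ is large,
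\eqref{eq:sandwich} holds the ratio $Y_2/Y_1$ close to $\kappa$. In the other direction, either
$\kappa Y_1>u$ or $(1-\kappa)W>u$ is enough to make $Y_2$ exceed $u$. The first event makes $Z_1$
positive, the second leaves it near $-\log u$, and no predictor can fit both.

Parts of \eqref{eq:sandwich} have precedents. The bound $Y_2\ge\kappa Y_1$ is the bivariate case of
Assumption~1(c) in \citet{LC2026b}, who note that Fr\'echet innovations satisfy it. The upper bound
is a pathwise form, for two variables, of the fact that a weighted average of independent unit
Pareto variables stochastically dominates each of them \citep{CEW2025}. We use neither result,
since \eqref{eq:sandwich} takes only a few lines to prove.

The saving over the original proof is as follows. In the forward direction, that proof shows that
$X_2=cX_1$ with conditional probability tending to one, and transfers this to the Pareto scale by
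tail equivalence. The outcome is convergence in probability, and the step to convergence in mean
requires uniform integrability, which is left implicit there. Here the error is bounded pathwise
and integrated once. In the backward direction, the original proof finds the limiting probability
that $\epsilon_2$ attains the maximum, finds the limiting conditional law of $X_1$ given that event
and $Z_2$, and solves a median problem for that law. The approximation must moreover be uniform in
the predictor and in the value of $Z_2$. Here these steps are replaced by two means read off
\eqref{eq:pareto} and the triangle inequality.

\subsection{Exact Growth of the Reverse Risk}

The order $\log u$ in \eqref{eq:bounds} is correct. The best coefficient can be found by
conditioning on the exact value of the effect.

\begin{proposition}[Reverse risk up to an additive constant]\label{prop:sharp}
In model \eqref{eq:model}, let $\rho=\min(c,1)/(1+c)$. For every $u>1$,
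\[
\rho\log u\ \le\ R^\star_{1\mid2}(u)\ \le\ \rho\log u+3 .
\]
The lower bound remains valid if $\mathcal H$ is replaced by the class of all Borel functions.
\end{proposition}

The proof is in Appendix~\ref{app:sharp}. The coefficient $\rho$ is the probability of the less
likely source of an extreme at node~2. To leading order, the best one can do is to bet on the more
likely source and pay $\log u$ when the bet is wrong. Backward prediction is thus asymptotically
hardest at $c=1$, a feature that the decreasing bound $(\log2)/(c+1)$ does not show.

\section{Conclusion}\label{sec:conclusion}

Bivariate identifiability through tail prediction risk follows from the convexity of the
exponential function and elementary properties of the Pareto distribution. The separation is
stronger than first stated, since one risk vanishes and the other diverges. Like the theorem they
reprove, our results concern population risks for two variables with Fr\'echet innovations and
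exact margins. They do not address the screening and graph recovery results of
\citet{LC2026a,LC2026b}, which rest on further assumptions.

\appendix

\section{Proof of Theorem~\ref{thm:main} (Tail Asymmetry with Explicit Bounds)}\label{app:main}

\begin{proof}
We first establish \eqref{eq:sandwich} and then apply it in each direction.

\paragraph{The Pareto comparison.}
The increasing function
\[
g(x)=\frac{1}{1-e^{-1/x}}=1+\frac{1}{e^{1/x}-1}
\]
takes the unit Fr\'echet scale to the unit Pareto scale. Thus $Y_1=g(\epsilon_1)$ and
$W=g(\epsilon_2)$ are independent unit Pareto variables. Since $F_2(x)=e^{-(1+c)/x}$,
\[
Y_2=g\bigl(X_2/(1+c)\bigr)=\max\bigl\{g(\kappa\epsilon_1),\,g((1-\kappa)\epsilon_2)\bigr\}.
\]
For $0<\lambda<1$ and real $s$, convexity gives $e^{\lambda s}-1\le\lambda(e^s-1)$. The choices
$s=-1/(\lambda x)$ and $s=1/(\lambda x)$ yield, respectively, the two sides of
\begin{equation}\label{eq:g}
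\lambda g(x)\le g(\lambda x)\le\lambda g(x)+1-\lambda,\qquad x>0 .
\end{equation}
Applying this to both terms of the maximum, and using $Y_1,W\ge1$, gives \eqref{eq:sandwich}.

\paragraph{Forward direction ($1\to2$).}
Take $h(z)=\max(z,0)+\log\kappa$. On $\{Y_1>u\}$, by \eqref{eq:sandwich} and
$\log(1+x)\le\sqrt x$,
\[
0\le Z_2-h(Z_1)=\log\frac{Y_2}{\kappa Y_1}\le\log\Bigl(1+\frac{W}{cu}\Bigr)\le\sqrt{\frac{W}{cu}} .
\]
As $W$ is independent of $Y_1$ and $\E\sqrt W=2$, we get $R^\star_{2\mid1}(u)\le2/\sqrt{cu}$.

\paragraph{Backward direction ($2\to1$).}
By \eqref{eq:sandwich}, the event $A=\{Y_2>u\}$ contains both $A_1=\{\kappa Y_1>u\}$ and
$A_2=\{(1-\kappa)W>u\}$. By \eqref{eq:pareto} and the independence of $Y_1$ and $W$,
\begin{align*}
\P(A_1\mid A)&=\kappa, & \E[Z_1\mid A_1]&=1-\log\kappa\ \ge\ 1,\\
\P(A_2\mid A)&=1-\kappa, & \E[Z_1\mid A_2]&=1-\log u .
\end{align*}
Let $h\in\mathcal H$ have risk $r=\E[\,|Z_1-h(Z_2)|\mid A]$. Because $h$ is $1$-Lipschitz,
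\[
\E[\,|Z_1-h(0)|\mid A]\le r+\E[Z_2\mid A]=r+1 .
\]
Restricting this expectation to $A_i$ shows that $\E[Z_1\mid A_i]$ lies within
$(r+1)/\P(A_i\mid A)$ of $h(0)$. The triangle inequality now gives
\[
\log u\le\E[Z_1\mid A_1]-\E[Z_1\mid A_2]
\le\frac{r+1}{\kappa}+\frac{r+1}{1-\kappa}=\frac{(1+c)^2}{c}\,(r+1).
\]
Since $h$ was arbitrary, this is the second bound in \eqref{eq:bounds}.

\paragraph{From the two bounds to identifiability.}
Letting $u\to\infty$ in \eqref{eq:bounds} gives \eqref{eq:limits}. Hence
$R^\star_{2\mid1}(u)<R^\star_{1\mid2}(u)$ for all large $u$, and every strictly increasing
$\varphi$ preserves this inequality.
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp} (Growth of the Reverse Risk)}\label{app:sharp}

\begin{proof}
We use the conditional law of $X_1$ given $X_2$. It is a simple case of the formula of
\citet{WS2011}, and we derive it directly.

\paragraph{The conditional law.}
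Restricted to the events $\{c\epsilon_1>\epsilon_2\}$ and $\{c\epsilon_1<\epsilon_2\}$, the law of
$X_2$ has the respective densities
\[
cx^{-2}e^{-c/x}\cdot e^{-1/x}\qquad\text{and}\qquad x^{-2}e^{-1/x}\cdot e^{-c/x}.
\]
Given $X_2=x$, these events therefore have probabilities $\kappa$ and $1-\kappa$. On the first,
$X_1=x/c$. On the second, $X_1$ has the law of $\epsilon_1$ given $\epsilon_1<x/c$.

Let $y=g(x/(1+c))$ be the corresponding value of $Y_2$. On the first event $\log Y_1$ equals
$\ell=\log g(x/c)$. Since $x/(1+c)=\kappa x/c$, the monotonicity of $g$ and \eqref{eq:g} give
\[
\log y\le\ell\le\log y+\log(1/\kappa).
\]
On the second event $\log Y_1$ is a standard exponential variable conditioned to lie below $\ell$,
so it is non-negative with mean $m\le1$.

Put $L_x(a)=\E[\,|\log Y_1-a|\mid X_2=x]$. The risk of a predictor $h$ is the average of $L_x(a)$,
with $a=h(\log y-\log u)+\log u$, over the law of $X_2$ given $Y_2>u$. Under this law $\log y$ has
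mean $1+\log u$, by \eqref{eq:pareto}.

\paragraph{Lower bound.}
Note that $\rho=\min(\kappa,1-\kappa)$. For every real $a$, Jensen's inequality gives
\[
L_x(a)\ge\kappa|\ell-a|+(1-\kappa)|a-m|\ge\rho\,(\ell-m)\ge\rho\,(\log y-1).
\]
Averaging shows that every Borel predictor has risk at least $\rho\log u$.

\paragraph{Upper bound.}
For $0\le a\le\log y$, using $\kappa\log(1/\kappa)\le1$,
\[
L_x(a)\le\kappa(\ell-a)+(1-\kappa)(a+m)\le\kappa(\log y-a)+(1-\kappa)a+2 .
\]
The predictor $h(z)=\max(z,0)$ has $a=\log y$, so its risk is at most $(1-\kappa)\log u+3$. The
predictor $h(z)=\max(z,0)-\log u$ has $a=\log y-\log u$, so its risk is at most $\kappa\log u+3$.
Both belong to $\mathcal H$, and the smaller of the two bounds is $\rho\log u+3$.
\end{proof}

\end{document}
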